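# A Short Proof of the BRIEF Regret Bound for Single and Multiple Time Series Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*— Jin and Spanos bound the regret of their forecaster BRIEF by a constant plus a term of order $\log n$. We prove this bound, with the same constants, from Bayes' rule and the inequality $e^s\ge 1+s$. The bound says exactly that the final posterior density is nowhere higher than the peak of a certain isotropic Gaussian, and one integration shows that a higher density would have mass greater than one. The proof needs no divergence, no optimization and no determinant inequality. The theorem concerns logarithmic loss, as does its original proof. We also show that it fails for the squared error of the point prediction, and give a corrected form for that loss.**

## I. Introduction

Consider $M$ time series with joint output $y_t\in\mathbb R^M$, and a pool of experts $\theta\in\mathbb R^d$, each of which predicts $X_t^\top\theta$ in round $t$. The $d\times M$ matrix $X_t$ is block diagonal, and its $j$-th block is the input vector $x_{j,t}$ of series $j$. Write $\|z\|_B^2=z^\top Bz$ and fix a positive definite matrix $\Gamma$, such as the correlation matrix of the series. After $n$ rounds, expert $\theta$ has loss

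$$L_n(\theta)=\tfrac12\sum_{t=1}^n\|X_t^\top\theta-y_t\|^2_{\Gamma^{-1}}.\tag{1}$$

The BRIEF forecaster of Jin and Spanos [1] averages the experts with Bayesian weights, starting from a Gaussian prior. Its **regret** against $\theta$ is the excess of its own loss over (1). Their main result [1, Theorem 4] is an explicit logarithmic bound on this regret, valid for all outputs and all bounded inputs.

Previous proofs of such bounds follow two routes. The variational route of Kakade and Ng [2], taken in [1] and [3], introduces a randomized expert, estimates its loss, computes its Kullback–Leibler (KL) divergence from the prior, and optimizes its variance. The other route evaluates the forecaster's loss exactly, as a regularized minimum plus a log-determinant, and then estimates the determinant. See Kakade, Seeger and Foster [4], Zhdanov and Vovk [5], and Zhdanov and Kalnishkan [6]. The proof of [5, Theorem 2] is the simplest earlier argument known to us.

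The present proof bounds the *height of the posterior density*. Its ingredients are classical. Reading Bayes' rule at a single parameter value is Besag's "candidate's formula" [7]. The isotropic Gaussian centered at the competing expert comes from [2]. Applying $e^s\ge1+s$ to an exponent of mean zero is Pólya's way of proving the arithmetic–geometric mean (AM–GM) inequality [8, Chapter 2]. The density estimate itself is a special case of a growth bound for log-subharmonic functions, which is classical in Fock spaces and which De Philippis and Shenfeld derive by optimal transport [9, Theorems 1.15 and 1.16]. Our contribution is the short route to the regret bound, and none of these works is needed to check it.

Section II-A recalls the forecaster, Section II-B proves the regret bound, and Section II-C treats point prediction. Section III compares the proof with earlier ones and tests the sharpness of the bounds. Section IV concludes.

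## II. Methodology

### A. The Forecaster with Single and Multiple Time Series

Let $q_0$ be the density of $\mathcal N(\mu_0,\Sigma_0)$, where $\Sigma_0$ is positive definite. That is,

$$q_0(\theta)=(2\pi)^{-d/2}e^{-c_1},\qquad c_1=\tfrac12\|\mu_0-\theta\|^2_{\Sigma_0^{-1}}+\tfrac12\ln|\Sigma_0|.\tag{2}$$

With the **transfer function** $\sigma(y,z)=\exp(-\frac12\|z-y\|^2_{\Gamma^{-1}})$, the forecast and the weight update in round $t$ are

$$\hat p_t(y)=\int\sigma(y,X_t^\top v)\,q_{t-1}(v)\,dv,\qquad q_t(\theta)=q_{t-1}(\theta)\,\frac{\sigma(y_t,X_t^\top\theta)}{\hat p_t(y_t)}.\tag{3}$$

Thus $q_t$ denotes the posterior *after* round $t$. The forecaster's loss is

$$\hat L_n=-\sum_{t=1}^n\ln\hat p_t(y_t).\tag{4}$$

Normalizing $\sigma$ as a density in $y$ would add the same constant to (1) and (4).

*Remarks:* Two conventions of [1] have to be read from the proof of its Theorem 4. First, $\hat L_n$ there is the logarithmic loss (4), as Step 2 of that proof shows. The introduction of [1] uses the same symbol for squared error, which we treat in Section II-C. Second, the constant $c$ is the smoothness constant of $-\ln\sigma(y,\cdot)$ in [1, (18)], so that $c\ge\lambda_{\max}(\Gamma^{-1})$.

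### B. Bounds on Regret

The following statements are Theorems 3 and 4 of [1]. In the first we make explicit the bound on the inputs, which [1] leaves unstated.

**Theorem 1 (Single time series):** Let $M=1$, $\Gamma=1$ and $\|x_t\|^2\le c$ for $t\le n$. For all outputs and every $\theta\in\mathbb R^d$,

$$\hat L_n-L_n(\theta)\le c_1+\frac d2\ln\left(\frac{\operatorname{tr}\Sigma_0^{-1}}d+\frac{nc}d\right).$$

*Proof:* Apply Theorem 2 with $(1,c)$ in place of $(c,\lambda)$. ∎

**Theorem 2 (Multiple time series):** Let $c\ge\lambda_{\max}(\Gamma^{-1})$, and let $\|x_{j,t}\|^2\le\lambda$ for $j\le M$ and $t\le n$. For all outputs and every $\theta\in\mathbb R^d$,

$$\hat L_n-L_n(\theta)\le c_1+\frac d2\ln a,\qquad a=\frac{\operatorname{tr}\Sigma_0^{-1}}d+\frac{ncM\lambda}d.\tag{5}$$

*Proof:* **Step 1: Read the regret from the posterior.** Multiplying the updates (3) gives $q_n(\theta)=q_0(\theta)\,e^{\hat L_n-L_n(\theta)}$. By (2), the claim is therefore

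$$q_n(\theta)\le(a/2\pi)^{d/2}.\tag{6}$$

**Step 2: Use that the posterior has mass one.** The function $-\ln q_n$ is quadratic, with Hessian $A=\Sigma_0^{-1}+\sum_tX_t\Gamma^{-1}X_t^\top$, and

$$\operatorname{tr}A=\operatorname{tr}\Sigma_0^{-1}+\sum_{t,j}(\Gamma^{-1})_{jj}\|x_{j,t}\|^2\le ad.$$

Put $w(u)=e^{-a\|u\|^2/2}$. Expanding around $\theta$ gives, for some vector $g$,

$$q_n(\theta+u)=q_n(\theta)\,e^{h(u)}w(u),\qquad h(u)=g^\top u+\tfrac12u^\top(aI-A)u.\tag{7}$$

By symmetry, the monomials $u_i$ and $u_iu_k$ with $i\ne k$ integrate to zero against $w$, and all the $u_i^2$ have the same integral. Hence $\int hw=\frac12(ad-\operatorname{tr}A)\int u_1^2w\ge0$. Integrating (7) and using $e^h\ge1+h$,

$$1=q_n(\theta)\int e^hw\;\ge\;q_n(\theta)\int(1+h)\,w\;\ge\;q_n(\theta)\int w=q_n(\theta)\,(2\pi/a)^{d/2}.\tag{8}$$

This is (6). ∎

*Remarks:* The proof treats one arbitrary data sequence, so the data may be chosen adversarially and the forecaster need not know $\lambda$. It uses only $ad\ge\operatorname{tr}A$. In particular, $cM$ in (5) can be lowered to $\operatorname{tr}\Gamma^{-1}$.

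The proof also covers the other transfer functions contemplated in [1], such as the logistic one. Let $\sigma$ be positive and bounded, put $H_y=-\ln\sigma(y,\cdot)$ and $L_n(\theta)=\sum_tH_{y_t}(X_t^\top\theta)$, and assume the smoothness condition

$$H_y(z+v)\le H_y(z)+\nabla H_y(z)^\top v+\tfrac c2\|v\|^2.$$

Summing over the rounds gives $q_n(\theta+u)\ge q_n(\theta)e^{h(u)}w(u)$, now with $A=\Sigma_0^{-1}+c\sum_tX_tX_t^\top$. Again $\operatorname{tr}A\le ad$. The first equality in (8) becomes "$\ge$", and (5) follows.

### C. Bounds for Point Prediction

This subsection is not needed for Theorems 1 and 2. The point prediction $\hat y_t$ of BRIEF is the mean of the normalized forecast $\hat p_t$. By (3), $\hat y_t=X_t^\top\mathbb EV$, where $V$ has density $q_{t-1}$. Its cumulative squared error is

$$\hat S_n=\tfrac12\sum_{t=1}^n\|\hat y_t-y_t\|^2_{\Gamma^{-1}}.$$

Section III-B shows that (5) is false in general with $\hat S_n$ in place of $\hat L_n$. It does hold when all errors have norm at most one. Scalar bounds of the following kind are known for ridge regression; see [10, Theorem 11.7] and [5, Corollary 1].

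**Proposition 1 (Squared error):** In the setting of Theorem 2, let $\rho>0$ satisfy $\|\hat y_t-y_t\|_{\Gamma^{-1}}\le\rho$ for all $t\le n$. Then

$$\hat S_n-L_n(\theta)\le\tfrac12\|\mu_0-\theta\|^2_{\Sigma_0^{-1}}+\frac{\rho^2}2\bigl(\ln|\Sigma_0|+d\ln a\bigr).\tag{9}$$

*Proof:* First let $\rho=1$, and use the inner product and norm given by $\Gamma^{-1}$. Put $r=y_t-\hat y_t$ and $Z=X_t^\top(V-\mathbb EV)$. Since $V$ is Gaussian, $Z$ and $-Z$ have the same law. Therefore

$$\hat p_t(y_t)=\mathbb E\,e^{-\|Z-r\|^2/2}=e^{-\|r\|^2/2}\;\mathbb E\bigl[e^{-\|Z\|^2/2}\cosh\langle r,Z\rangle\bigr]\le e^{-\|r\|^2/2},$$

because $\cosh s\le e^{s^2/2}$ and $|\langle r,Z\rangle|\le\|Z\|$. Thus $\hat S_n\le\hat L_n$, and Theorem 2 gives (9).

For general $\rho$, replace $(\Gamma,\Sigma_0,c)$ by $(\rho^2\Gamma,\rho^2\Sigma_0,c/\rho^2)$. This is allowed, since Theorem 2 holds for every positive definite $\Gamma$. Each Gaussian $q_t$ becomes a normalized power of itself, so the predictions do not change, and the errors now have norm at most one. The quantities $\hat S_n$, $L_n(\theta)$, $\|\mu_0-\theta\|^2_{\Sigma_0^{-1}}$ and $a$ are divided by $\rho^2$, while $|\Sigma_0|a^d$ is unchanged. Apply the first case and multiply by $\rho^2$. ∎

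## III. Evaluation

### A. Comparison with Earlier Proofs

All three routes use the product of the Bayes updates, the formula (2) for the prior, and a trace estimate for the inputs. Table I lists what each needs in addition to reach (5).

TABLE I. Further ingredients of the three proofs.

| | Variational [1], [2] | Exact evaluation [5], [6] | Section II-B |
|---|---|---|---|
| Computation | Expected loss of a randomized expert; KL divergence of two Gaussians | Gaussian integral of a general quadratic | $\int w$ and the symmetry of $w$ |
| Optimization | Over the auxiliary variance | Over the experts, by completing the square | None |
| Inequality | Nonnegativity of KL divergence | $\det A\le(\operatorname{tr}A/d)^d$, by diagonalization or Hadamard's inequality, then AM–GM | $e^s\ge1+s$ |

The exact route obtains more information, namely an identity for the loss, and then needs a matrix inequality to reduce it to (5). Section II-B never locates the posterior mean, and never inverts, diagonalizes or takes the determinant of $A$. The variational route rests on the same convexity as (8), but applies it through divergences and computes two costs separately before balancing them. In (8) not even the second moment of $w$ is evaluated.

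Some inequality of this kind is unavoidable. With zero inputs, $\lambda=0$ and $\theta=\mu_0$, the bound (5) reads $|\Sigma_0^{-1}|\le(\operatorname{tr}\Sigma_0^{-1}/d)^d$. The determinant inequality that the exact route uses as a lemma is thus a special case of the theorem, and here it comes out as a consequence.

### B. Test Case: One Round of Scalar Prediction

Take $n=d=M=1$, $\mu_0=0$ and $\Sigma_0=\Gamma=c=1$, with input $x\neq0$, output $y$ and $\lambda=x^2$. Then $a=A=1+x^2$ and $\hat y_1=0$. Let $\theta=xy/(1+x^2)$ be the posterior mean.

For the logarithmic loss, $h$ vanishes identically, so (5) holds with equality:

$$\hat L_1-L_1(\theta)-c_1=\tfrac12\ln(1+x^2).$$

For the squared error, we have $\hat S_1=y^2/2$ and $L_1(\theta)+c_1=y^2/(2(1+x^2))$. Hence

$$\hat S_1-L_1(\theta)-c_1=\frac{y^2x^2}{2(1+x^2)}.\tag{10}$$

At $x=1$, $y=2$ this equals $1$, which exceeds $\frac12\ln2$. So (5) fails for $\hat S_n$. Since (10) is unbounded in $y$, no value of $c$ independent of the outputs repairs it. As $x\to0$, the ratio of (10) to $\frac12\ln(1+x^2)$ tends to $y^2$. Taking $|y|=\rho$ shows that the factor $\rho^2$ in (9) cannot be reduced.

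## IV. Conclusion

The regret bound of Jin and Spanos is equivalent to a bound on the height of the final posterior density. That bound follows from one use of $e^s\ge1+s$, because averaging a quadratic form against an isotropic weight retains only its trace. The argument gives the original constants for every nondegenerate Gaussian prior and any number of series, and it applies to smooth transfer functions as well. For the squared error of the point prediction, the logarithmic terms must be scaled by the square of the largest error, and this factor is sharp.

## References

[1] M. Jin and C. J. Spanos, "BRIEF: Bayesian regression of infinite expert forecasters for single and multiple time series prediction," in IEEE Conference on Decision and Control, 2015.

[2] S. M. Kakade and A. Y. Ng, "Online bounds for Bayesian algorithms," in Advances in Neural Information Processing Systems 17, 2004.

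[3] J. H. Huggins and J. B. Tenenbaum, "Risk and regret of hierarchical Bayesian learners," in International Conference on Machine Learning, 2015, arXiv:1505.04984.

[4] S. M. Kakade, M. W. Seeger, and D. P. Foster, "Worst-case bounds for Gaussian process models," in Advances in Neural Information Processing Systems 18, 2005.

[5] F. Zhdanov and V. Vovk, "Competing with Gaussian linear experts," arXiv:0910.4683, 2009.

[6] F. Zhdanov and Y. Kalnishkan, "An identity for kernel ridge regression," arXiv:1112.1390, 2011.

[7] J. Besag, "A candidate's formula: A curious result in Bayesian prediction," Biometrika, vol. 76, no. 1, 1989, p. 183.

[8] J. M. Steele, The Cauchy–Schwarz Master Class. Cambridge University Press, 2004.

[9] G. De Philippis and Y. Shenfeld, "Optimal transport maps, majorization, and log-subharmonic measures," arXiv:2411.12109, 2024.

[10] N. Cesa-Bianchi and G. Lugosi, Prediction, Learning, and Games. Cambridge University Press, 2006.
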